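# How Nearly Equiprobable a One-Dimensional Topology Preserving Network Can Be Made: A Sharp 3/2 Law

Claude

*Autonomous unpublished manuscript*

***Abstract*— A one-dimensional nearest neighbor network cannot always realize prescribed winning probabilities, not even equal ones. We determine how close to equiprobability it can always be brought. For every continuous input distribution function and every $\delta\in(0,1/2]$, there is an ordered codebook, of a size that depends on the input and on $\delta$, whose winning probabilities all lie in $[\delta,3\delta/2]$. Coincident weights are allowed; distinct weights achieve the same bounds up to an arbitrarily small error. The factor $3/2$ cannot be lowered. If the number $N$ of neurons is prescribed, such a band is attained by all but two of them. Consequently, the smallest attainable Kullback–Leibler divergence from equiprobability, maximized over inputs, equals $\ln\frac{9}{8e\ln(3/2)}+O(1/N)$, where the constant is about $0.0296$ bits. The corresponding constant is found for every divergence given by a continuous convex function.**

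## I. INTRODUCTION

A one-dimensional self-organizing network [2] represents a random scalar input by an ordered list of weights and assigns each sample to the nearest weight. A traditional design goal is that all neurons win equally often, which maximizes the entropy of the winning index. A conscience mechanism [3] pursues this goal by adding a bias to each distance. With such biases, arbitrary winning probabilities can be realized [4].

Choi and Horowitz [1] proposed a learning law that aims at a prescribed probability vector while keeping the unbiased nearest neighbor rule. Their convergence theorem assumes that the target is *compatible*, meaning that some codebook realizes it. They monitor learning through the Kullback–Leibler (KL) divergence from the target. This suggests a question that precedes the choice of a learning law: if compatibility is not assumed, how small can that divergence always be made?

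It is known that the answer is not zero. Not every convex partition is a Voronoi diagram [5]. Pavone, Arsie, Frazzoli and Bullo [6], whose work is the closest to ours, gave a density on the line that has no equiprobable Voronoi diagram. They also proved existence for constant densities on a class of sets that includes convex bodies. Balzer [7] computed Voronoi diagrams with prescribed areas numerically. Van Kreveld, Speckmann and Urhausen [8] studied the complexity of a related placement problem for colored points on a line. Xu [9] treated quantizers with a specified output distribution, but their cells need not obey the nearest neighbor rule. We know of no earlier sharp guarantee for unbiased nearest neighbor cells under an arbitrary input distribution.

This paper gives such a guarantee for all inputs with a continuous distribution function. First, at every resolution there is a codebook whose winning probabilities differ by a factor of at most $3/2$, and no smaller factor suffices. Second, the same holds for a prescribed number of neurons, with at most two exceptions. Third, we obtain the exact asymptotic worst-case divergence from equiprobability. In particular, dispensing with biases costs at most $0.0296+O(1/N)$ bits of output entropy, and some inputs force this loss. Finally, the asymptotic KL upper bound extends to targets sampled from a fixed continuous positive density.

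The difficulty is that each weight is the reflection of its predecessor in their common border. A displacement therefore propagates along the network without decay, and a poor early choice can make it impossible to continue much later. We identify two kinds of partial codebooks that can always be extended to a longer one of either kind. The number $3/2$ enters because two cells of mass 3 have the same total mass as three cells of mass 2.

## II. PROBLEM STATEMENT

### A. Codebooks and their feature map probabilities

Throughout, the input has a continuous distribution function $F$ on $\mathbb R$. A *codebook* of size $N$ is a vector $u$ of real weights $u_1\le\dots\le u_N$. Its *borders* are

$$b_\gamma=\frac{u_\gamma+u_{\gamma+1}}2,\qquad 1\le\gamma<N, \tag{1}$$

with $b_0=-\infty$ and $b_N=+\infty$. Neuron $\gamma$ wins on the *cell* between $b_{\gamma-1}$ and $b_\gamma$, with probability

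$$p_\gamma=F(b_\gamma)-F(b_{\gamma-1}). \tag{2}$$

The weight $u_\gamma$ lies in its closed cell and is a nearest weight to every point of it. The ordering of the weights makes the feature map topology preserving. Weights are not required to lie in the support of the input.

*Remark II-A.1:* When weights coincide, Eq. (2) specifies how ties are broken. Replacing $u_\gamma$ by $u_\gamma+\gamma\epsilon$ makes the weights distinct, and the change in $p$ tends to zero with $\epsilon$. Thus every existence result below holds for distinct weights up to an arbitrarily small error.

*Lemma II-A.2:* Let $F_n\to F$ uniformly, all functions being continuous distribution functions. Let $p^{(n)}$ be realized under $F_n$ by a codebook of fixed size $N\ge2$, with $p^{(n)}_1,p^{(n)}_N\ge c>0$. Then a subsequence of $p^{(n)}$ converges to a vector realized under $F$ by a codebook of size $N$.

*Proof:* The lower bound $c$ keeps the finite borders bounded. If $N=2$, move both weights to the border. If $N\ge3$, the interior weights lie between finite borders, and Eq. (1) then bounds $u_1$ and $u_N$. Pass to a convergent subsequence of codebooks. $\diamondsuit$

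### B. Incompatible targets

For $3\le\gamma\le N-2$, every codebook satisfies

$$2(b_\gamma-b_{\gamma-1})=u_{\gamma+1}-u_{\gamma-1}\le b_{\gamma+1}-b_{\gamma-2}. \tag{3}$$

Such a cell is therefore no longer than its two neighbors together. Since a target determines the borders as quantiles, this constraint can make it unattainable.

For a continuous convex function $\phi:[0,\infty)\to\mathbb R$, define

$$D_\phi(p)=\frac1N\sum_{\gamma=1}^N\phi(Np_\gamma),\qquad \Delta_N(\phi)=\sup_F\,\inf_u D_\phi(p), \tag{4}$$

where the infimum is over codebooks of size $N$. For $\phi(r)=r\ln r$, $D_\phi(p)$ is the KL divergence

$$D(p,p^o)=\sum_\gamma p_\gamma\ln\frac{p_\gamma}{p^o_\gamma}$$

from the equiprobable target $p_\gamma^o=1/N$. We seek the narrowest band into which the probabilities can always be placed, and the limit of $\Delta_N(\phi)$.

## III. NEARLY EQUIPROBABLE NETWORKS

### A. Chains, pivots and loops

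Fix a continuous, strictly increasing function $Q:[0,\infty)\to\mathbb R$. It will later be a quantile function, rescaled so that the allowed cell masses form the interval $[2,3]$.

A *chain* consists of numbers $0=x_0<x_1<\dots<x_k$ and weights $u_1\le\dots\le u_{k+1}$ such that

$$2\le x_i-x_{i-1}\le3,\qquad u_i+u_{i+1}=2Q(x_i),\qquad 1\le i\le k. \tag{5}$$

Its *state* is $(x_k,u_{k+1})$. A pair is *reachable* if it is the state of some chain. Taking $k=0$ shows that every pair $(0,u)$ is reachable. Chains are extended by the following rule.

**(S)** If $(x,u)$ is reachable, $x+2\le y\le x+3$ and $u\le Q(y)$, then $(y,\,2Q(y)-u)$ is reachable.

Define

$$\kappa(x)=Q(x+2)+Q(x+3)-Q(x+4), \tag{6}$$

and note that $\kappa(x)<Q(x+2)$. We say that there is a *pivot at $a$* if $(a,\kappa(a))$ is reachable. The formula is chosen so that, starting from a pivot, two reflections at mass increments $3,3$ give the same weight as three reflections at increments $2,2,2$.

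A *loop at $a$* is a continuous function $\zeta:[a,a+2]\to\mathbb R$ such that

- **(L1)** $(y,\zeta(y))$ is reachable for every $y\in[a,a+2]$;
- **(L2)** $\zeta(a)\le Q(a+2)$;
- **(L3)** $\zeta(y)=2Q(y)-\zeta(a)$ for every $y\in[a+1,a+2]$.

Thus the last state of a loop is obtained from its first state by one step of mass 2. Rule (S) immediately gives one way to construct loops.

*Lemma III-A.1:* Let $w=Q(m)$. Suppose that the intervals $[x+2,x+3]$, taken over those $x$ for which $(x,w)$ is reachable, cover $[m,m+2]$. Then $\zeta(y)=2Q(y)-w$ is a loop at $m$.

The next two proofs use only rule (S). In each we translate the mass variable so that $a=0$.

*Lemma III-A.2:* If there is a pivot at $a$, then there is a pivot or a loop at some $a'\ge a+2$.

*Proof:* By (S), the state $(s,v(s))$ is reachable for every $s\in[2,3]$, where

$$v(s)=2Q(s)-\kappa(0).$$

Put $A=Q(3)-Q(2)>0$ and $w=Q(4)+A$. Then

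$$v(2)=Q(4)-A,\qquad v(3)=w.$$

Hence $(3,w)$ is reachable. So is $(4,w)$, by a step of mass 2 from $(2,v(2))$. There are three cases.

*Case 1: $w\le Q(5)$.* Define

$$\zeta(y)=\begin{cases}2Q(y)-\min\{v(y-2),Q(y)\},&4\le y\le5,\\ 2Q(y)-w,&5\le y\le6.\end{cases}$$

This function is continuous, and $\zeta(4)=w$. Thus (L2) and (L3) hold at $4$.

For $y\in[4,5]$ we have $v(2)<Q(y)$. By the intermediate value theorem, the minimum above equals $v(s)$ for some $s\in[2,y-2]$. Since $y-s\in[2,3]$, rule (S) shows that $(y,\zeta(y))$ is reachable. For $y\in[5,6]$, apply (S) to $(3,w)$. Hence $\zeta$ is a loop at $4$.

*Case 2: $Q(5)<w\le Q(6)$.* Write $w=Q(m)$ with $m\in(5,6]$. We have

$$v(2)=2Q(4)-w<2Q(5)-w<Q(5)<v(3).$$

Thus $v(s)=2Q(5)-w$ for some $s\in[2,3]$, and a step from $(s,v(s))$ reaches $(5,w)$. The three reachable states $(3,w)$, $(4,w)$ and $(5,w)$ give intervals that cover $[5,8]\supset[m,m+2]$. Lemma III-A.1 provides a loop at $m$.

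*Case 3: $w>Q(6)$.* Now $A>Q(6)-Q(4)$, so

$$v(2)-\kappa(2)=Q(6)-Q(5)-A<0.$$

On the other hand, $v(3)=w>Q(5)>\kappa(3)$. Therefore $v(s)=\kappa(s)$ for some $s\in(2,3)$, and there is a pivot at $s$. $\diamondsuit$

*Lemma III-A.3:* Suppose that there is a loop at $a$. Then at least one of the following holds:

1. there are reachable states $(x,u)$ with arbitrarily large $x$;
2. there is a pivot at some $a'\ge a$;
3. there is a loop at some $a'\ge a+3$.

*Proof:* Extend the loop $\zeta$ to $[0,\infty)$ by

$$\zeta(y)=2Q(y)-\min\{\zeta(y-2),Q(y)\},\qquad y\ge2. \tag{7}$$

By (L2) and (L3), this agrees with the given value at $y=2$, so the extension is continuous. (Written for $\zeta-Q$, Eq. (7) is a sign-reversed recursion of Lindley's type [10].)

Call $y\ge2$ *blocked* if

$$\zeta(s)>Q(y)\quad\text{for all } s\in[y-3,y-2]\cap[0,\infty). \tag{8}$$

If $y$ is not blocked, the intermediate value theorem shows that the minimum in Eq. (7) equals $\zeta(s)$ for some $s$ in this interval. In that case $(y,\zeta(y))$ is reachable, provided that the graph of $\zeta$ over $[0,y-2]$ is reachable.

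If no point is blocked, induction on intervals of length 2 gives alternative 1. Otherwise, let $y_*$ be the infimum of the blocked points. The same induction shows that the graph over $[0,y_*)$ is reachable. Fix a blocked point $y<y_*+1$. Then the graph over $[0,y-2]$ is reachable. Moreover $y>3$, because $\zeta(0)\le Q(2)$.

If $\zeta$ meets $\kappa$ on $[0,y-2]$, alternative 2 holds. Assume that it does not. Since

$$\zeta(y-2)>Q(y)>\kappa(y-2),$$

we have $\zeta>\kappa$ throughout $[0,y-2]$. For $s$ in this interval,

$$2Q(s+2)-\zeta(s)<Q(s+2)-Q(s+3)+Q(s+4)<Q(s+4).$$

By Eq. (7), it follows that

$$\zeta(s+2)<Q(s+4),\qquad 0\le s\le y-2. \tag{9}$$

If $y\ge4$, the choice $s=y-4$ contradicts Eq. (8). Hence $3<y<4$.

Now $\zeta(y-2)>Q(y)$, whereas Eq. (9) gives $\zeta(2)<Q(4)$. There is therefore a point $t\in(y-2,2)\subset(1,2)$ such that

$$w:=\zeta(t)=Q(t+2).$$

The state $(t,w)$ is reachable by (L1). We claim that $(t+1,w)$ is reachable too.

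Put $r=2Q(t+1)-w$. By (L3), $w=2Q(t)-\zeta(0)$, so $r>\zeta(0)$. Also $w>Q(t+1)$ and $t+1<3<y$. Together with Eq. (8), this gives

$$\zeta(0)<r<Q(t+1)<Q(y)<\zeta(y-3).$$

Choose $s\in(0,y-3)$ with $\zeta(s)=r$. Since $y-2<t<2$, we have $2<t+1-s<3$. A step from $(s,r)$ therefore reaches $(t+1,w)$, as claimed.

The states $(t,w)$ and $(t+1,w)$ give intervals that cover $[t+2,t+4]$. By Lemma III-A.1 there is a loop at $t+2>3$, which is alternative 3. $\diamondsuit$

*Proposition III-A.4:* For every continuous, strictly increasing $Q$, there are chains with arbitrarily large $x_k$.

*Proof:* Suppose not. By Lemmas III-A.2 and III-A.3, a pivot or loop at $a$ then yields a pivot or loop at some point $\ge a+2$. Starting from the pivot at $0$ and repeating this gives a contradiction. $\diamondsuit$

### B. Codebooks with a prescribed resolution

We can now prove the main theorem.

***Theorem III-B.1:*** *For every continuous distribution function $F$ and every $\delta\in(0,1/2]$, there is a codebook such that*

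$$\delta\le p_\gamma\le\tfrac32\,\delta\qquad\text{for every neuron }\gamma. \tag{10}$$

*Its size necessarily lies between $2/(3\delta)$ and $1/\delta$.*

*Proof:* If $\delta\ge1/3$, place two weights at a median. Assume now that $M=2/\delta>6$.

By Lemma II-A.2 and uniform approximation, we may suppose that $F$ increases strictly from 0 to 1 on a compact interval, of length $R$ say. Fix $\epsilon\in(0,1)$ and $G>R+6$. Define a continuous, strictly increasing function $Q$ as follows:

- $Q(x)=F^{-1}(x/M)$ on $[0,M-\epsilon]$;
- $Q$ is affine, with total increase $G$, on $[M-\epsilon,M]$;
- $Q$ has slope 1 on $[M,\infty)$.

By Proposition III-A.4, there is a chain that extends beyond $M+3$. We claim that one of its points $x_i$ lies in $[M-\epsilon,M]$.

Otherwise, $x_{j-1}<M-\epsilon$ and $x_j>M$ for some $j$. Since $M>6$, we have $j\ge3$. Since $x_j<M+3$, the point $x_{j+1}$ exists, and it is less than $M+6$. Applying Eq. (3) to the weights of the chain gives

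$$2G\le2\big(Q(x_j)-Q(x_{j-1})\big)\le Q(x_{j+1})-Q(x_{j-2})\le R+G+6.$$

This contradicts the choice of $G$.

Let $x_N\in[M-\epsilon,M]$, and keep only the weights $u_1,\dots,u_N$. Their borders are $F^{-1}(x_i/M)$ for $1\le i<N$. Hence

$$\frac2M\le p_\gamma\le\frac3M\quad(\gamma<N),\qquad \frac2M\le p_N\le\frac{3+\epsilon}M.$$

Let $\epsilon\to0$ along a sequence on which $N\le M/2$ is constant, and apply Lemma II-A.2. $\diamondsuit$

### C. Codebooks with a prescribed number of neurons

***Theorem III-C.1:*** *For every continuous $F$ and every $N\ge2$, there are a number $\delta>0$ and a codebook of size exactly $N$ for which Eq. (10) holds with at most two exceptional neurons. The exceptional neurons have total probability at most $6\delta$.*

*Proof:* Let $S_-$ be the set of $\delta\in[1/(2N),1/2]$ for which Eq. (10) is satisfied by a codebook of size at most $N$. Define $S_+$ in the same way for sizes at least $N$. Both sets are closed, by Lemma II-A.2, and they cover the interval, by Theorem III-B.1. Also $1/2\in S_-$ and $1/(2N)\in S_+$. The two sets therefore intersect.

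For a common $\delta$, take codebooks $u$ and $v$ that satisfy Eq. (10), with sizes $n\le N\le n'$. Merge their weights into one nondecreasing list, preserving the order within each codebook. For $0\le k\le n+n'$, retain the $u$-weights among the first $k$ entries and the $v$-weights among the remaining entries. As $k$ increases, the size of this codebook moves from $n'$ to $n$ in steps of one. For some $k$ it equals $N$.

If $k=0$ or $k=n+n'$, we are done. Otherwise choose $t$ between entries $k$ and $k+1$. The codebook has the form

$$(u_1,\dots,u_i,v_j,\dots,v_{n'}),\qquad u_i\le t\le u_{i+1},\quad v_{j-1}\le t\le v_j,$$

where nonexistent weights are omitted. Only the cells of $u_i$ and $v_j$ can differ from the original cells. To the left of $t$, their union is covered by cells $i$ and $i+1$ of $u$. To the right of $t$, it is covered by cells $j-1$ and $j$ of $v$. Its probability is at most $4\cdot\frac32\delta=6\delta$. $\diamondsuit$

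*Remark III-C.2:* The input distribution need not be known exactly. If a codebook is chosen for a continuous estimate $\hat F$, each true winning probability differs from its nominal value by at most $2\sup|F-\hat F|$. For independent samples, an interpolated empirical distribution function makes this error tend to zero almost surely. We do not claim that the recursion of [1] finds these codebooks.

## IV. WORST-CASE RESULTS

### A. Comb input distributions

A continuous distribution is a *$K$-comb* if, for some $\eta>0$, there are $K$ closed intervals of length at most $\eta$, at mutual distances greater than $2\eta$, each having probability $1/K$. We call these intervals *teeth*.

For $2\le s\le3$, put

$$\Phi(s)=\frac{2(3-s)}{s}\,\phi\Big(\frac s2\Big)+\frac{3(s-2)}{s}\,\phi\Big(\frac s3\Big). \tag{11}$$

***Theorem IV-A.1:*** *Let the input be a $K$-comb.*

1. *If $1\le\rho<3/2$ and $2\rho\delta<1/K<3\delta$, no codebook of any size has all its probabilities in $[\delta,\rho\delta]$.*
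2. *If $2K<N<3K$, every codebook of size $N$ satisfies $\max_\gamma p_\gamma\ge1/(2K)$ and $\min_\gamma p_\gamma\le1/(3K)$.*
3. *If $2K\le N\le3K$, every codebook of size $N$ satisfies $D_\phi(p)\ge\Phi(N/K)$ for every continuous convex $\phi$.*

*Proof:* Say that a neuron *meets* a tooth if the intersection of its cell with the tooth has positive probability. Call a tooth *occupied* if it contains a weight. We use two observations.

First, a tooth met by three neurons contains the cell of the middle one, and hence its weight. An unoccupied tooth is therefore met by at most two neurons.

Second, if a neuron meets an occupied tooth, its weight is within $\eta$ of that tooth, by the nearest neighbor rule. Thus no neuron meets two occupied teeth.

If $\max_\gamma p_\gamma<1/(2K)$, every tooth is met by at least three neurons and so is occupied. It follows that $N\ge3K$. This proves the first inequality in part 2. It also proves part 1, since the probabilities there would sum to at least $3K\delta>1$.

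Next, assign each neuron of positive probability to a tooth that it meets, choosing an unoccupied tooth whenever possible. Let $k_j$ be the number of neurons assigned to tooth $j$, and let $k_0$ be the number with zero probability. If $j\ge1$ and $k_j\ge3$, then tooth $j$ is occupied and the neurons assigned to it meet no other tooth. Their total probability is at most $1/K$. Moreover,

$$k_0+\sum_{j=1}^K(k_j-2)_+\ge N-2K. \tag{12}$$

For $N>2K$, this proves the second inequality in part 2.

For part 3, let $q$ be the probability vector with $2(3K-N)$ entries equal to $1/(2K)$ and $3(N-2K)$ entries equal to $1/(3K)$. We show that

$$\sum_\gamma(\tau-p_\gamma)_+\ge\sum_\gamma(\tau-q_\gamma)_+\qquad\text{for all real }\tau. \tag{13}$$

For $\tau\le1/(3K)$ the right side is zero. For $\tau\ge1/(2K)$ it is $N\tau-1$. In both ranges Eq. (13) is immediate.

Between these values, the right side is $(N-2K)(3\tau-1/K)$. Each neuron with zero probability contributes $\tau\ge3\tau-1/K$ to the left side. The neurons assigned to a tooth with $k_j\ge3$ contribute at least

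$$k_j\tau-\frac1K=(k_j-2)\Big(3\tau-\frac1K\Big)+(k_j-3)\Big(\frac1K-2\tau\Big),$$

and the last term is nonnegative. Summing and using Eq. (12) proves Eq. (13).

By the Hardy–Littlewood–Pólya theorem [11], Eq. (13) for two vectors with equal sums implies $\sum_\gamma h(p_\gamma)\ge\sum_\gamma h(q_\gamma)$ for every continuous convex $h$. Hence $D_\phi(p)\ge D_\phi(q)=\Phi(N/K)$. $\diamondsuit$

Part 1 shows that the factor in Theorem III-B.1 is optimal at arbitrarily fine resolutions. By part 2, no factor below $3/2$ can be guaranteed for $N=5$ or for any $N\ge7$.

*Remark IV-A.2:* These obstructions persist for smooth densities with compact connected support, which meet the regularity assumptions of [1]. Take a comb with a smooth density, and mix it, with weight $\epsilon$, with a smooth density supported on an interval that contains all the teeth. For every codebook, each $p_\gamma$ changes by at most $\epsilon$. In particular, restricting Eq. (4) to such densities does not change $\Delta_N(\phi)$. These smooth examples depend on $N$.

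### B. The worst-case divergence

***Theorem IV-B.1:*** *For every continuous convex $\phi:[0,\infty)\to\mathbb R$,*

$$\Delta_N(\phi)=\max_{2\le s\le3}\Phi(s)+O(1/N), \tag{14}$$

*where the implied constant depends only on $\phi$. For the KL divergence, the limit is*

$$D_*=\ln\frac{9}{8e\ln(3/2)}\approx0.0205\text{ nats}\approx0.0296\text{ bits}. \tag{15}$$

*Proof:* The function $\Phi$ is Lipschitz on $[2,3]$. Every point of this interval is within $O(1/N)$ of a ratio $N/K\in[2,3]$ with integer $K$. The lower bound thus follows from Theorem IV-A.1.

For the upper bound, let $N\ge3$, take the codebook of Theorem III-C.1, and put $\theta=N\delta$. Summing the probabilities gives

$$\frac{2N}{3N+12}\le\theta\le\frac N{N-2},$$

so $\theta\in[2/7,3]$. We apply the usual chord bound for a convex function [12]. Let $\ell$ be the affine function that agrees with $\phi$ at $\theta$ and $3\theta/2$. For every nonexceptional neuron, $\phi(Np_\gamma)\le\ell(Np_\gamma)$. For an exceptional neuron, $Np_\gamma\le18$, so the difference $\phi(Np_\gamma)-\ell(Np_\gamma)$ is bounded in terms of $\phi$ alone. The numbers $Np_\gamma$ have mean 1, and therefore

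$$D_\phi(p)\le\ell(1)+O(1/N).$$

If $3\theta\in[2,3]$, then $\ell(1)=\Phi(3\theta)$. Otherwise $1\notin[\theta,3\theta/2]$, and convexity gives $\ell(1)\le\phi(1)=\Phi(2)$. This proves Eq. (14).

For $\phi(r)=r\ln r$, we have $\Phi(s)=\ln(s/2)-(s-2)\ln(3/2)$. Its maximum is at $s=1/\ln(3/2)$ and equals $D_*$. $\diamondsuit$

The number $e^{D_*}$ is Specht's ratio [13] at $3/2$. Table I lists three instances of Eq. (14).

TABLE I. LIMITING WORST-CASE DIVERGENCE FROM EQUIPROBABILITY.

| Divergence | $\phi(r)$ | Worst ratio $N/K$ | $\lim_N\Delta_N(\phi)$ |
|---|---|---|---|
| Kullback–Leibler | $r\ln r$ | $1/\ln(3/2)$ | $D_*$ |
| Chi-square | $(r-1)^2$ | $5/2$ | $1/24$ |
| Total variation | $\lvert r-1\rvert/2$ | $\sqrt6$ | $5-2\sqrt6$ |

*Remark IV-B.2:* One fixed singular input attains all these limits along subsequences. The uniform Cantor distribution obtained by repeatedly retaining the two outer fifths of each interval is a $2^n$-comb for every $n$. For this input, Theorems IV-A.1 and IV-B.1 give $\limsup_N\inf_uD_\phi(p)=\max\Phi$.

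### C. Nonuniform target feature map probabilities

As in [1], the target may come from a density on the neural coordinate domain.

*Corollary IV-C.1:* Let $f_X$ be a continuous positive probability density on $[0,1]$, and put $p^o_\gamma=\int_{(\gamma-1)/N}^{\gamma/N}f_X(x)\,dx$. Then

$$\limsup_{N\to\infty}\ \sup_F\ \inf_u D(p,p^o)\le D_*.$$

*Proof:* Fix $J$. Split the indices into $J$ consecutive blocks whose sizes $N_j$ differ by at most one. Let $P_j$ be the target probability of block $j$, and cut the line into consecutive closed intervals $A_j$ with input probabilities $P_j$. The constants below may depend on $J$ and $f_X$, but not on $F$.

For the conditional distribution on $A_j$, take the codebook of size $N_j$ from Theorem III-C.1. Multiply its probabilities by $P_j$, and let $\tilde p$ be the vector formed from all the blocks. Each $\tilde p_\gamma$ is $O(1/N)$. The proof of Theorem IV-B.1 gives

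$$D(\tilde p,p^o)\le D_*+\omega_J+O(1/N)$$

for large $N$, where $\omega_J$ is the largest oscillation of $\ln f_X$ on an interval of length $2/J$.

Each block has at most two cells of zero conditional probability. Hence at most three of its weights lie outside $A_j$ on either side. Move these to the nearest endpoint of $A_j$, and concatenate the blocks. The result is a codebook whose probabilities agree with $\tilde p$, except possibly at the first four and last four neurons of each block. The total probability of these neurons is unchanged and is $O(1/N)$. Since every $p^o_\gamma$ is of order $1/N$, the divergence changes by $O(1/N)$. Let $N\to\infty$, and then let $J\to\infty$. $\diamondsuit$

*Remark IV-C.2:* For an arbitrary positive target, an elementary argument gives the sharp one-sided guarantee $p_\gamma\ge p_\gamma^o/2$. Cut the line into consecutive intervals of probabilities $p^o_\gamma$. Bisect each bounded interval by length, and put its weight at the outer endpoint of the more probable half. That half then belongs to its cell. In the two unbounded intervals, put the weight at a conditional median.

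To see that $1/2$ is optimal, take the uniform input on $[0,1]$ and $N=5$. If $p_1,p_5>0$, then $p_3=(u_4-u_2)/2\le1/2$, while $p_3^o$ may be arbitrarily close to 1.

## V. CONCLUSIONS

Every continuous scalar input admits, at every resolution, an ordered nearest neighbor codebook that is equiprobable within the optimal factor $3/2$. For a prescribed number of neurons the same holds with at most two exceptions. This determines the asymptotic worst-case divergence from equiprobability, and in particular the entropy cost $D_*$ of using no biases.

We have not proved that the two exceptional neurons in Theorem III-C.1 can be eliminated. It also remains open whether a recursive law that observes only the winning coordinate can attain these bounds.
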